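# An Approximation Scheme for Euclidean *k*-Means under Vanishing Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $k$-means instance is *$\alpha$-stable* if its optimal cost with $k-1$ centers is at least $1+\alpha$ times its optimal cost with $k$ centers. We give a randomized algorithm that, on an $\alpha$-stable set of $n$ points in $\mathbb R^d$, finds a $(1+\omega)$-approximate solution in time $2^{\tilde O(1/(\alpha\omega^3))}\,k^{O(\min\{1/\alpha,\,1/\omega\})}\,nd$. Earlier schemes for unbounded $k$ were polynomial only for constant $\alpha$, and for $\alpha\to0$ the best polynomial-time ratio was $2+\omega$. Our scheme is polynomial for every fixed $\omega$ when $\alpha=\Omega(\log\log n/\log n)$. Under randomized Gap-ETH, no polynomial-time scheme exists for $\alpha=o(1/\log n)$. We also show that a running time of $f(\alpha,\omega)(nd)^{O(1)}$ would give a randomized fixed-parameter algorithm for Clique. The algorithm consists of seeding, one Lloyd step, and a new procedure that nearly optimizes over all exchanges of $m$ centers without the $k^m$ cost of enumerating them.

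## 1. INTRODUCTION

*Overview.* Ostrovsky, Rabani, Schulman, and Swamy [2012] argued that the difficulty of $k$-means should be judged on data for which $k$ is a meaningful number of clusters. They measured this by the cost of giving up one center. Let $\Delta_k^2(X)$ be the optimal $k$-means cost of $X$. They assumed that $\Delta_k^2(X)\le\epsilon^2\Delta_{k-1}^2(X)$ for a small constant $\epsilon$. Under this assumption they obtained a fast constant-factor variant of Lloyd's method, and a $(1+\omega)$-approximation in time $2^{O(k/\omega)}nd$. They also suspected that the assumption was too strong, and asked what further algorithmic consequences such conditions have.

We ask how much separation is needed to find a near-optimal clustering. Write the condition as $\Delta_{k-1}^2(X)\ge(1+\alpha)\Delta_k^2(X)$. The case of interest is $\alpha\to0$. For instance, if $k$ comparable clusters lie a fixed number of radii apart, then losing one center raises the cost by only about a $1/k$ fraction. The known schemes for unbounded $k$ have $1/\alpha$ in the exponent of the input size, so they are not polynomial in this case.

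Our contributions are as follows.

(a) We give an approximation scheme for Euclidean $k$-means that is fixed-parameter tractable in $1/\alpha$ (Theorem 4.7). For $0<\alpha\le1$ and $0<\omega\le\frac12$, it returns a $(1+\omega)$-approximation on any $\alpha$-stable instance, with probability at least $2/3$, in time
$$\exp\Big(O\Big(\frac1{\alpha\omega^3}\log\frac1{\alpha\omega}\Big)\Big)\cdot k^{O(\min\{1/\alpha,\,1/\omega\})}\cdot nd. \tag{1}$$
For fixed $\omega$ this is polynomial whenever $\alpha=\Omega(\log\log n/\log n)$. For fixed $\alpha$, the degree of the polynomial does not depend on $\omega$.

(b) The main tool needs no separation. Given any $k$ centers, we find a solution that matches the best exchange of $m$ of them, up to a small fraction of the current cost. For fixed accuracy this takes time $m^{O(m)}k^{O(1)}nd$ (Theorem 4.6). Stability is used to show that, after one Lloyd step from a constant-factor solution, an exchange of $O(1/(\alpha\omega))$ centers is enough.

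(c) We prove two complementary lower bounds. Under randomized Gap-ETH, the time must be exponential in $1/\alpha$, and there is no polynomial-time scheme for $\alpha=o(1/\log n)$ (Theorem 5.1). Under that hypothesis, the separation needed for a polynomial-time scheme is thus determined up to a factor of $\log\log n$. Moreover, the exponent of $k$ in (1) cannot be made an absolute constant unless Clique has a randomized fixed-parameter algorithm (Theorem 5.2).

*Literature and Problem Formulation.* The input is a multiset $X$ of $n$ points in $\mathbb R^d$. We seek a set $C$ of $k$ centers, anywhere in $\mathbb R^d$, that minimizes $\mathrm{cost}(C)=\sum_{x\in X}\mathrm{dist}(x,C)^2$. Both $k$ and $d$ are part of the input. The problem is APX-hard [Awasthi et al. 2015]. It has approximation schemes that are exponential in $k$ [Kumar et al. 2004; Feldman et al. 2007].

Awasthi, Blum, and Sheffet [2010] gave the first scheme for $\alpha$-stable instances with unbounded $k$. The exponent of its running time is a polynomial in $1/(\alpha\omega)$. Cohen-Addad and Schwiegelshohn [2017] showed that local search gives a scheme with running time $n^{\alpha^{-1}\omega^{-O(1)}}$.

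Vanishing $\alpha$ became important when Cohen-Addad et al. [2025] used $\Omega(1/\log n)$-stable instances in their $(2+\omega)$-approximation for metric $k$-median. Buhai et al. [2026] improved the ratio on such instances to $1.89+\omega$, and OpenAI [2026] obtained $1+2/e+\omega$. Buhai et al. discuss whether a scheme can be fixed-parameter tractable in $1/\alpha$. For metric $k$-median, Gap-ETH rules this out [Cohen-Addad et al. 2019, 2025].

For Euclidean $k$-means, the best polynomial-time result we know for $\alpha\to0$ is the $(2+\omega)$-approximation of Anand et al. [2026], which holds for $\alpha=\Omega(1/\log n)$. We lower this ratio to $1+\omega$ for $\alpha=\Omega(\log\log n/\log n)$. At $\alpha=1/\log n$ our scheme takes time $n^{O(\log\log n)}d$, so it does not subsume theirs.

Several ingredients come from earlier work.

- The distinction between cheap and expensive clusters is due to Awasthi et al. [2010].
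- The plan of repairing the few wrong centers of a good solution by sampling follows Cohen-Addad and Schwiegelshohn [2017] and Cohen-Addad et al. [2025].
- Color coding [Alon et al. 1995] was used by Buhai et al. [2026] to select the centers to close.
- Estimating centroids from points sampled in proportion to their cost follows Jaiswal et al. [2014] and Bhattacharya et al. [2018].
- Ostrovsky et al. [2012] collapse parts of the data to weighted centroids before deleting centers.

The new step is a decoupling. For each new center, we summarize the part of its cluster that sampling can reach by one weighted point. Each new center, together with the old centers it replaces, can then be chosen independently of the others with an arbitrarily small loss.

## 2. PRELIMINARIES

Sets of centers may contain repeated locations, and ties are broken by a fixed order unless we say otherwise. Running times count arithmetic operations. Throughout, $0<\alpha\le1$ and $0<\omega\le\frac12$. We write $\mathrm{ctr}(Y)$ for the centroid of $Y$. For a function $a$ on $X$ and $Y\subseteq X$, let $\|a\|_Y=(\sum_{x\in Y}a_x^2)^{1/2}$ and $\|a\|=\|a\|_X$.

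*Definition 2.1.* $X$ is *$\alpha$-stable* for $k$-means if $\Delta_{k-1}^2(X)\ge(1+\alpha)\Delta_k^2(X)$.

In the notation of Ostrovsky et al. [2012], this is $\epsilon$-separation with $\epsilon^2=1/(1+\alpha)$. We use two known facts.

**LEMMA 2.2** [Inaba et al. 1994]. *Let $Y$ be a weighted point set with total weight $W>0$ and centroid $y$. The cost of $Y$ around a point $f$ is $\Delta_1^2(Y)+W\|y-f\|^2$. If $\mu$ is the mean of $q$ independent points of $Y$, each drawn in proportion to its weight, then $\mathrm E[W\|\mu-y\|^2]=\Delta_1^2(Y)/q$.*

**LEMMA 2.3** [Aggarwal et al. 2009]. *There is an absolute constant $A\ge1$ and an algorithm that, in time $k^{O(1)}nd$, returns $k$ centers of cost at most $A\Delta_k^2(X)$ with probability at least $0.9$.*

The algorithm of Lemma 2.3 draws $O(k)$ centers by the adaptive sampling of Ostrovsky et al. [2012] and Arthur and Vassilvitskii [2007], and then selects $k$ of them.

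An *$m$-exchange* of a center set $S$ is a set $(S\setminus R)\cup N$ with $R\subseteq S$, $N\subseteq\mathbb R^d$, and $|N|=|R|\le m$. A *Lloyd step* moves every center whose Voronoi set is nonempty to the centroid of that set. It never increases the cost.

## 3. THE EFFECT OF ONE LLOYD STEP

In this section $X$ is $\alpha$-stable, $k\ge2$, and $\mathrm{opt}=\Delta_k^2(X)>0$. Let $X_1,\dots,X_k$ be an optimal clustering with centroids $c_i$ and sizes $n_i$, and let $D_i=\min_{j\ne i}\|c_i-c_j\|$. Reassigning $X_i$ to the nearest other center raises the cost by $n_iD_i^2$. Hence
$$n_iD_i^2\ge\alpha\cdot\mathrm{opt}. \tag{2}$$
The open balls $\mathcal B_i$ of radius $D_i/2$ around the $c_i$ are pairwise disjoint.

Given a center set $C$, call an index $i$ *$\theta$-cheap for $C$* if
$$\sum_{x\in X_i}\big(\|x-c_i\|^2+\mathrm{dist}(x,C)^2\big)\le\theta\alpha\cdot\mathrm{opt}.$$

**LEMMA 3.1.** *Let $\mathrm{cost}(C)\le A\cdot\mathrm{opt}$ and $0<\theta\le\frac1{200}$. All but at most $2A/(\theta\alpha)$ indices are $\theta$-cheap for $C$. If $i$ is $\theta$-cheap, then $\mathrm{dist}(c_i,C)\le D_i/10$.*

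PROOF. The sums in the definition add up to at most $2A\cdot\mathrm{opt}$, which gives the first claim. For the second, sum the inequality $\mathrm{dist}(c_i,C)^2\le2\|x-c_i\|^2+2\,\mathrm{dist}(x,C)^2$ over $x\in X_i$. By (2), this gives $n_i\,\mathrm{dist}(c_i,C)^2\le2\theta n_iD_i^2$. □

**LEMMA 3.2.** *Let $S^0$ be $k$ centers of cost at most $A\cdot\mathrm{opt}$, and let $S$ be the result of one Lloyd step from $S^0$. Put $\theta=\omega/(3300A)$ and $m=\lceil6A/(\theta\alpha)\rceil$. Then some $m$-exchange of $S$ has cost at most $(1+\omega/4)\,\mathrm{opt}$.*

PROOF. Let $s_i$ be the center of $S^0$ nearest to $c_i$, and let $V_i$ be its Voronoi set. Put $\xi_i=\sum_{x\in V_i}\|x-s_i\|^2$. Call $i$ *good* if it is $\theta$-cheap for $S^0$, the ball $\mathcal B_i$ contains only one center of $S^0$, and $\xi_i\le\theta\alpha\cdot\mathrm{opt}$.

Let $b=2A/(\theta\alpha)$. At least $k-b$ indices are cheap, and each of their balls contains a center. So at most $b$ of these balls contain two or more. Cheap indices have distinct centers $s_i$, so at most $b$ of them violate the bound on $\xi_i$. Thus at most $3b\le m$ indices are not good.

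Fix a good $i$. A point at distance less than $D_i/5$ from $c_i$ belongs to $X_i$. It also belongs to $V_i$, since it is within $3D_i/10$ of $s_i$ and farther than that from every other center. So every $x$ in the symmetric difference $V_i\ominus X_i$ satisfies $\|x-c_i\|\ge D_i/5$. If such an $x$ lies in $V_i$, then $\|x-c_i\|\le2\|x-s_i\|$, because $\|s_i-c_i\|\le D_i/10$. Therefore
$$\beta_i:=\sum_{x\in V_i\ominus X_i}\|x-c_i\|^2\le\Delta_1^2(X_i)+4\xi_i\le5\theta\alpha\cdot\mathrm{opt}\le5\theta n_iD_i^2 .$$
Also $|X_i\setminus V_i|\le25\Delta_1^2(X_i)/D_i^2\le25\theta n_i$, so $|V_i|\ge7n_i/8$. Since $\sum_{x\in X_i}(x-c_i)=0$,
$$\Big\|\sum_{x\in V_i}(x-c_i)\Big\|\le\sum_{x\in V_i\ominus X_i}\|x-c_i\|\le\frac{5\beta_i}{D_i}.$$
It follows that
$$n_i\|\mathrm{ctr}(V_i)-c_i\|^2\le\frac{33\beta_i^2}{n_iD_i^2}\le165\,\theta\beta_i .$$

In the optimal center set, replace $c_i$ by $\mathrm{ctr}(V_i)$ for every good $i$. The result is an $m$-exchange of $S$. The sum of $\beta_i$ over good $i$ is at most $(1+4A)\,\mathrm{opt}\le5A\cdot\mathrm{opt}$. By Lemma 2.2, the cost rises by at most $825A\theta\cdot\mathrm{opt}=\omega\cdot\mathrm{opt}/4$. □

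The next lemma is needed only for the term $1/\alpha$ in the exponent of $k$ in (1).

**LEMMA 3.3.** *Let $S$ and $O$ be sets of $k$ centers, each of cost at most $A\cdot\mathrm{opt}$. Let $\nu$ map each center of $S$ to a nearest center of $O$. Then no center of $O$ has more than $J=1+\lfloor800A/\alpha\rfloor$ preimages.*

PROOF. By Lemma 3.1, all but at most $800A/\alpha$ indices are $\frac1{200}$-cheap for both $S$ and $O$. For such an $i$, some $s\in S$ is within $D_i/10$ of $c_i$, and $\mathrm{dist}(s,O)\le D_i/5$. Hence $\nu(s)\in\mathcal B_i$. The balls are disjoint, so the image of $\nu$ has at least $k-800A/\alpha$ elements. □

## 4. THE *k*-MEANS PROBLEM

It remains to find a good $m$-exchange. There are two obstacles. The centers to be closed may serve their points almost for free, so that sampling never reveals them. Also, the best location for a new center depends on which old centers it replaces.

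Consider the cluster of one new center. Some of its points are far from the current centers. Sampling finds these, and by Lemma 2.2 they act on the new center only through their number and their centroid. The other points lie close to centers that are being closed, and we may treat them as lying exactly at those centers. A random coloring splits the candidates for closing into disjoint classes, so that different new centers never compete for the same old one.

### 4.1. The Exchange Procedure

This subsection makes no stability assumption. The input is a set $S$ of $k$ centers with $\Lambda^2=\mathrm{cost}(S)>0$, an integer $m\ge1$, and a number $0<\eta\le\frac1{16}$ with $1/\eta$ an integer. Put
$$\tau=\frac{\eta\Lambda}m,\qquad\gamma=\frac{\eta^2}{6m^3},\qquad q=\frac4{\eta^2}.$$
For $x\in X$, let $\sigma(x)$ be its nearest center in $S$, and let $a_x=\|x-\sigma(x)\|$. Let $V(s)=\sigma^{-1}(s)$. A center $s$ is *heavy* if $\|a\|_{V(s)}>\tau$, and *light* otherwise. There are fewer than $m^2/\eta^2$ heavy centers.

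One *trial* consists of the following steps.

**E1.** *Coloring.* Choose $r$ uniformly from $\{1,\dots,m\}$. Independently, each center of $S$ receives color $j$ with probability $\gamma$, for each $j\in\{1,\dots,r\}$, and otherwise stays uncolored. Let $S_j$ be the class of color $j$, and let $P$ be the set of uncolored centers. For each color $j$, choose $g(j)$ uniformly from $\{0,\dots,r\}$. Abort if some $S_j$ is empty, or if $P$ is empty and some $g(j)=0$.

**E2.** *Weighting.* For each color $j$, choose $\lambda_j$ uniformly from $\{0,\eta^2,2\eta^2,\dots,1\}$. For $s\in S_j$, set $w(s)=|V(s)|$ if $s$ is light, and $w(s)=\lambda_j|V(s)|$ if $s$ is heavy.

**E3.** *Sampling.* For each $i\in\{1,\dots,r\}$, draw $q$ independent points of $X$, choosing $x$ with probability $a_x^2/\Lambda^2$. Let $\mu_i$ be their mean, and let $\ell_i$ be the first of them. Choose $M_i$ uniformly from the multiples of $\eta^8\Lambda^2/(m^2a_{\ell_i}^2)$ in the interval $[0,\,2\Lambda^2/a_{\ell_i}^2]$.

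**E4.** *Merging.* For each $j$ with $g(j)=0$, let $t_j\in S_j$ minimize $w(s)\,\mathrm{dist}(s,P)^2$. For each $i\ge1$, let $f_i$ minimize
$$H_i(f)=M_i\|f-\mu_i\|^2+\sum_{j:\,g(j)=i}\ \min_{s\in S_j}w(s)\|s-f\|^2$$
over a finite set of candidates. The point $\mu_i$ is always a candidate. The others are as follows.

- If $|g^{-1}(i)|\le1/\eta$, take the weighted centroid of $\mu_i$ (with weight $M_i$) and one center from each class $S_j$ with $g(j)=i$. Do this for every choice of centers with positive total weight.
- Otherwise, take all means of $1/\eta$ points of $S\cup\{\mu_i\}$, with repetition allowed.

For $g(j)=i$, let $t_j\in S_j$ attain the minimum in $H_i(f_i)$. Return
$$C=(S\setminus\{t_1,\dots,t_r\})\cup\{f_1,\dots,f_r\}.$$

The output has $k$ centers and contains $P$. Denote the value found in Step E4 by
$$H=\sum_{j:\,g(j)=0}w(t_j)\,\mathrm{dist}(t_j,P)^2+\sum_{i=1}^rH_i(f_i).$$

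*Running Time.* Step E4 examines $O\big((k+1)^{\min\{|g^{-1}(i)|,\,1/\eta\}}\big)$ candidates for $f_i$, each in time $O((k+1/\eta)d)$. The rest of a trial, including the evaluation of $\mathrm{cost}(C)$, takes time $(mk/\eta)^{O(1)}nd$.

*Analysis.* We first fix a reference solution. Among all $m$-exchanges $O=(S\setminus R)\cup N$, choose one that minimizes
$$\sqrt{\mathrm{cost}(O)}+\tau|N|.$$
The minimum exists, since $N$ may be restricted to the convex hull of $X$. Let $K=S\setminus R$, $R=\{s_1,\dots,s_r\}$, and $N=\{z_1,\dots,z_r\}$.

Let $\pi(x)$ be a nearest center of $O$ to $x$, and let $o_x=\|x-\pi(x)\|$. We break ties so that $\pi(x)=\sigma(x)$ whenever both lie in $K$. Let $\nu(s)$ be a nearest center of $O$ to $s$. Finally, put
$$O_i=\pi^{-1}(z_i),\qquad\delta_i=\mathrm{dist}(z_i,S),\qquad\rho_j=\mathrm{dist}(s_j,O).$$
The triangle inequality gives
$$\delta_i\le a_x+o_x\ \text{ for }x\in O_i,\qquad\rho_j\le a_x+o_x\ \text{ for }x\in V(s_j). \tag{3}$$

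**LEMMA 4.1.** *We have $\|o\|\le\Lambda$, and $\|o\|\le\sqrt{\mathrm{cost}(O')}+\eta\Lambda$ for every $m$-exchange $O'$ of $S$. Also $|O_i|\,\delta_i^2\ge\tau^2$ for every $i$.*

PROOF. The first two claims follow by comparing $O$ with $S$ and with $O'$. For the third, let $s\in S$ be nearest to $z_i$. Remove $z_i$ from $N$. Remove $s$ from $R$ if $s\in R$, and otherwise remove an arbitrary element of $R$. The new exchange contains $s$ and all centers of $O$ other than $z_i$. So the square root of its cost is at most $\|o\|+\sqrt{|O_i|}\,\delta_i$. It has one fewer new center, and the claim follows from the minimality of $O$. □

If $r=0$, then $S$ itself will satisfy Theorem 4.6 below. So assume that $r\ge1$. A coloring with $r$ colors is *good* if the following hold.

1. Each $s_j$ has color $j$.
2. All heavy centers of $K$ are uncolored, and so are all centers $\nu(s_j)$ that lie in $K$.
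3. The points $x$ for which $\pi(x)$ is a colored center of $K$ satisfy $\sum a_x^2\le\eta^2\Lambda^2$.

Given a good coloring, we partition $X$. A point $x$ is *pinned* if $\sigma(x)\in R$ and at least one of the following holds:

- $\sigma(x)$ is light;
- $\pi(x)$ is a colored center of $K$;
- $x\in O_i$ and $a_x<\eta\delta_i$, for some $i$.

Let $U$ be the set of pinned points, and put
$$U_j=U\cap V(s_j),\qquad Y_i=O_i\setminus U,\qquad X_K=\pi^{-1}(K)\setminus U.$$
The sets $U_j$, $Y_i$, and $X_K$ partition $X$. Call $i$ *thick* if $|Y_i|\ge\eta^2|O_i|$, and *thin* otherwise. For thick $i$, the set $Y_i$ is nonempty by Lemma 4.1, and we write $y_i=\mathrm{ctr}(Y_i)$.

**LEMMA 4.2.** *For a good coloring, the following hold.*

*(i) $\|a\|_U^2\le6\eta^2\Lambda^2$.*

*(ii) If $x\in X_K$, then either $\pi(x)\in P$, or $\pi(x)=\sigma(x)$ and this center is light.*

*(iii) If $i$ is thick and $x\in Y_i$, then $|Y_i|\,a_x^2\ge\eta^6\Lambda^2/m^2$.*

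PROOF. (i) The first kind of pinned point contributes at most $m\tau^2\le\eta^2\Lambda^2$. The second contributes at most $\eta^2\Lambda^2$. By (3), the third contributes at most $\eta^2\sum_i|O_i|\delta_i^2\le\eta^2\|a+o\|^2\le4\eta^2\Lambda^2$.

(ii) If $\sigma(x)\in R$, then $\pi(x)$ is uncolored because $x$ is not pinned. If $\sigma(x)\in K$, then $\pi(x)=\sigma(x)$, and a colored center of $K$ is light.

(iii) We claim that $a_x\ge\eta\delta_i$. If $\sigma(x)\in R$, this holds because $x$ is not pinned. If $\sigma(x)\in K$, then $o_x\le a_x$, so $\delta_i\le2a_x$ by (3). By Lemma 4.1, $|Y_i|a_x^2\ge\eta^4|O_i|\delta_i^2\ge\eta^4\tau^2$. □

A trial is *lucky* if it satisfies the following conditions.

**(L1)** It chooses the correct $r$ and a good coloring. Also $g(j)=i$ when $\nu(s_j)=z_i$, and $g(j)=0$ when $\nu(s_j)\in K$.

**(L2)** For every $j$, we have $|U_j|\le w(s_j)\le|U_j|+\eta^2|V(s_j)|$.

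**(L3)** For thin $i$, we have $M_i=0$. For thick $i$,
$$|Y_i|\le M_i\le(1+\eta^2)|Y_i|\qquad\text{and}\qquad\sqrt{|Y_i|}\,\|\mu_i-y_i\|\le\eta\,\Delta_1(Y_i).$$

A trial satisfying (L1) does not abort.

**LEMMA 4.3.** *A trial is lucky with probability at least $(\eta/m)^{O(m/\eta^2)}$.*

PROOF. The correct $r$ is chosen with probability $1/m$. Property 1 of a good coloring then holds with probability $\gamma^r$. Given this, each center of $K$ is colored with probability at most $m\gamma=\eta^2/(6m^2)$. By the union bound, property 2 fails with probability at most $1/3$. By Markov's inequality, property 3 fails with probability at most $1/6$. The map $g$ is correct with probability $(r+1)^{-r}$.

Now fix a good coloring. This fixes the sets $U_j$ and $Y_i$, and Steps E2 and E3 use fresh randomness. If $s_j$ is light, then $U_j=V(s_j)$ and (L2) is automatic. If $s_j$ is heavy, one of the $1+\eta^{-2}$ values of $\lambda_j$ satisfies (L2).

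Let $i$ be thick. By Lemma 4.2(iii), a single draw returns any given $x\in Y_i$ with probability at least $\eta^6/(m^2|Y_i|)$. So every event concerning the $q$ draws has at least $(\eta^6/m^2)^q$ times the probability that it has under uniform sampling from $Y_i$.

Under uniform sampling, Lemma 2.2 and Markov's inequality show that the bound on $\mu_i$ in (L3) fails with probability at most $1/(q\eta^2)=1/4$. Similarly, $|Y_i|a_{\ell_i}^2>2\Lambda^2$ has probability at most $1/2$. So, with probability at least $\frac14(\eta^6/m^2)^q$, the draws lie in $Y_i$ and neither failure occurs.

In that event, $|Y_i|$ lies in the interval from which $M_i$ is chosen. By Lemma 4.2(iii), consecutive choices for $M_i$ differ by at most $\eta^2|Y_i|$. Hence one of the $1+2m^2/\eta^8$ choices satisfies (L3). For thin $i$, the choice $M_i=0$ does.

Multiplying these probabilities over at most $m$ indices proves the lemma. □

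We now compare both $O$ and $C$ with the quantity $B+H$, where
$$B=\|o\|_{X_K}^2+\sum_{i\text{ thin}}\|o\|_{Y_i}^2+\sum_{i\text{ thick}}\Delta_1^2(Y_i).$$
By Lemma 2.2,
$$\|o\|^2=B+\sum_j\|o\|_{U_j}^2+\sum_{i\text{ thick}}|Y_i|\,\|y_i-z_i\|^2. \tag{4}$$
In particular, $\sum_{i\text{ thick}}\Delta_1^2(Y_i)\le\Lambda^2$.

**LEMMA 4.4.** *In a lucky trial, $\sqrt{B+H}\le\|o\|+9\eta\Lambda$.*

PROOF. Let
$$H^*=\sum_jw(s_j)\rho_j^2+\sum_iM_i\|\mu_i-z_i\|^2.$$
We first show that $H\le(1+\eta)H^*$. If $g(j)=0$, then $\nu(s_j)\in P$, so the term of $H$ for color $j$ is at most $w(s_j)\rho_j^2$.

For $i\ge1$, consider the weighted set formed by $\mu_i$ and the centers $s_j$ with $g(j)=i$. Its cost around any point $f$ is at least $H_i(f)$. Its cost around $z_i$ is its share of $H^*$. If its total weight is zero, then $H_i(f_i)=0$. Otherwise, either its centroid is a candidate, or all means of $1/\eta$ of its points are candidates. In the latter case, Lemma 2.2 shows that one of these means costs at most $1+\eta$ times as much as the centroid. This proves that $H\le(1+\eta)H^*$.

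Next, (L2) and (3) give
$$\sqrt{w(s_j)}\,\rho_j\le\sqrt{|U_j|}\,\rho_j+\eta\sqrt{|V(s_j)|}\,\rho_j\le\|o\|_{U_j}+\|a\|_{U_j}+\eta\|a+o\|_{V(s_j)}.$$
For thick $i$, (L3) gives
$$\sqrt{M_i}\,\|\mu_i-z_i\|\le(1+\eta)\Big(\sqrt{|Y_i|}\,\|y_i-z_i\|+\eta\Delta_1(Y_i)\Big).$$
Thin indices have $M_i=0$. Apply the triangle inequality to the vector formed by $\sqrt B$ and the left-hand sides above. Using (4) and Lemma 4.2(i), we get
$$\sqrt{B+H^*}\le(1+\eta)\big(\|o\|+3\eta\Lambda+2\eta\Lambda+\eta\Lambda\big).$$
Since $(1+\eta)^{3/2}\le1+2\eta$ and $\|o\|\le\Lambda$,
$$\sqrt{B+H}\le(1+2\eta)(\|o\|+6\eta\Lambda)\le\|o\|+9\eta\Lambda.\qquad\square$$

The centers $t_j$ that the trial closes need not be the centers $s_j$. The next lemma shows that this does no harm.

**LEMMA 4.5.** *In a lucky trial, $\sqrt{\mathrm{cost}(C)}\le\|o\|+16\eta\Lambda$.*

PROOF. Let $U'$ be the union of $U$ with the sets $V(t_j)$ for light $t_j$. Then $\|a\|_{U'}^2\le6\eta^2\Lambda^2+m\tau^2$, so $\|a\|_{U'}\le3\eta\Lambda$. We bound the cost of four groups of points. They cover $X$, and counting a point twice only increases the bound.

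*Points of $U'$.* Here $\mathrm{dist}(x,C)\le\mathrm{dist}(\sigma(x),C)+a_x$. The first term vanishes unless $\sigma(x)=t_j$ for some $j$. We claim that $|U'\cap V(t_j)|\le w(t_j)$. If $t_j$ is light, this is the definition of $w$. If $t_j$ is heavy, then $t_j=s_j$ because the coloring is good, and the claim follows from (L2). Since $C$ contains $P$ and every $f_i$,
$$\sum_{x\in U'}\mathrm{dist}(\sigma(x),C)^2\le\sum_jw(t_j)\,\mathrm{dist}(t_j,C)^2\le H-\sum_iM_i\|\mu_i-f_i\|^2.$$

*Points of $X_K\setminus U'$.* By Lemma 4.2(ii) and the definition of $U'$, the center $\pi(x)$ is not closed. So $\mathrm{dist}(x,C)\le o_x$.

*Points of a thick $Y_i$.* Their total cost is at most $\Delta_1^2(Y_i)+|Y_i|\,\|y_i-f_i\|^2$. By (L3),
$$\sqrt{|Y_i|}\,\|y_i-f_i\|\le\sqrt{M_i}\,\|\mu_i-f_i\|+\eta\Delta_1(Y_i).$$

*Points of a thin $Y_i$.* Here $\mathrm{dist}(x,C)\le o_x+\mathrm{dist}(z_i,C)$. Every $x'\in O_i$ satisfies $\mathrm{dist}(z_i,C)\le o_{x'}+\mathrm{dist}(x',C)$. Since $|Y_i|<\eta^2|O_i|$,
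$$\sum_{i\text{ thin}}|Y_i|\,\mathrm{dist}(z_i,C)^2\le\eta^2\sum_{x'\in X}\big(o_{x'}+\mathrm{dist}(x',C)\big)^2\le\eta^2\Big(\Lambda+\sqrt{\mathrm{cost}(C)}\Big)^2.$$

Thus $\sqrt{\mathrm{cost}(C)}$ is at most the norm of a sum of four vectors. One has squared norm at most $B+H$. The other three have entries $a_x$ for $x\in U'$, $\eta\Delta_1(Y_i)$ for thick $i$, and $\mathrm{dist}(z_i,C)$ for the points of each thin $Y_i$. Their norms are at most $3\eta\Lambda$, $\eta\Lambda$, and $\eta(\Lambda+\sqrt{\mathrm{cost}(C)})$. By Lemma 4.4,
$$\sqrt{\mathrm{cost}(C)}\le\|o\|+14\eta\Lambda+\eta\sqrt{\mathrm{cost}(C)}.$$
As $\|o\|\le\Lambda$ and $\eta\le\frac1{16}$, this implies $\sqrt{\mathrm{cost}(C)}\le2\Lambda$. Substituting this on the right proves the lemma. □

The *exchange procedure* runs $(m/\eta)^{O(m/\eta^2)}$ independent trials and returns the cheapest among their outputs and $S$. Lemmas 4.1, 4.3, and 4.5 give the following.

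**THEOREM 4.6.** *For any $X$ and any set $S$ of $k$ centers, the exchange procedure runs in time $(m/\eta)^{O(m/\eta^2)}k^{O(1/\eta)}nd$. With probability at least $0.9$, it returns $k$ centers $C$ such that*
$$\sqrt{\mathrm{cost}(C)}\le\sqrt{\mathrm{cost}(O')}+17\eta\sqrt{\mathrm{cost}(S)}$$
*for every $m$-exchange $O'$ of $S$.*

### 4.2. An Approximation Scheme for Stable Instances

Assume that $k\ge2$. Take $m$ from Lemma 3.2 and $J$ from Lemma 3.3, and let $1/\eta=\lceil136\sqrt A/\omega\rceil$.

1. Compute $k$ centers by Lemma 2.3.
2. Perform one Lloyd step to obtain $S$. If $\mathrm{cost}(S)=0$, return $S$.
3. Run the exchange procedure on $S$. In addition, abort every trial in which $|g^{-1}(i)|>J$ for some $i\ge1$.

**THEOREM 4.7.** *This algorithm runs within the time bound (1) on every input. If $X\subseteq\mathbb R^d$ is $\alpha$-stable for $k$-means, then with probability at least $2/3$ it returns $k$ centers of cost at most $(1+\omega)\Delta_k^2(X)$.*

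PROOF. We have $m=O(1/(\alpha\omega))$ and $1/\eta=O(1/\omega)$, so the number of trials is bounded by the first factor of (1). Each $f_i$ is chosen among $O\big((k+1)^{\min\{J,1/\eta\}}\big)$ candidates, and $J=O(1/\alpha)$. This gives the running time.

Suppose that the first step succeeds, so that $\mathrm{cost}(S)\le A\cdot\mathrm{opt}$. We may assume that $\mathrm{opt}>0$. The reference solution $O$ of Section 4.1 costs no more than $S$. By Lemma 3.3, the additional rule therefore aborts no lucky trial. By Lemma 3.2 and Theorem 4.6, with probability at least $0.9$,
$$\sqrt{\mathrm{cost}(C)}\le\Big(1+\frac\omega8+17\eta\sqrt A\Big)\sqrt{\mathrm{opt}}\le\Big(1+\frac\omega4\Big)\sqrt{\mathrm{opt}}.$$
Squaring gives the approximation ratio. The overall success probability is at least $0.81$. □

### 4.3. Arbitrary Instances

A standard argument [Cohen-Addad et al. 2025] turns Theorem 4.7 into a statement about every input.

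**COROLLARY 4.8.** *Let $X$ be arbitrary and let $1\le u<k$ be an integer. Either $\Delta_{k-u}^2(X)\le(1+\omega/3)\Delta_k^2(X)$, or a $(1+\omega)$-approximate $k$-means solution is found, with probability at least $2/3$, in time*
$$\exp\big(O(u\,\omega^{-4}\log(u/\omega))\big)\,k^{O(1/\omega)}nd.$$

PROOF. Let $\alpha=\omega/(4u)$, so that $(1+\alpha)^u\le1+\omega/3$. Run Theorem 4.7 with accuracy $\omega/2$ for each $k'$ with $k-u<k'\le k$, and keep the cheapest result. If $X$ is $\alpha$-stable for none of these values, the first alternative holds. Otherwise, the largest such $k'$ has $\Delta_{k'}^2(X)\le(1+\omega/3)\Delta_k^2(X)$, and $(1+\omega/3)(1+\omega/2)\le1+\omega$. □

In particular, consider any approximation algorithm for Euclidean $k$-means that opens $u$ extra centers. Run it with $k-u$ in place of $k$, run the algorithm of the corollary, and keep the better solution. This uses at most $k$ centers and loses only a factor $1+\omega$. For fixed $\omega$, the overhead is polynomial up to $u=O(\log n/\log\log n)$. The corresponding reduction of Li and Svensson [2016] for $k$-median takes time $n^{O(u/\omega)}$.

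## 5. THE SEPARATION CONDITION

We now show that neither of the first two factors in (1) can be removed.

Randomized Gap-ETH [Dinur 2016; Manurangsi and Raghavendra 2017] concerns 3-CNF formulas with $N$ variables and $O(N)$ clauses. It asserts that, for some constants $c_0,\epsilon_0>0$, no randomized algorithm with running time $2^{c_0N}$ distinguishes satisfiable formulas from those in which every assignment violates an $\epsilon_0$ fraction of the clauses.

**THEOREM 5.1.** *Under randomized Gap-ETH, there are constants $\omega_0,c>0$ for which the following hold.*

*(i) No randomized algorithm, given $\alpha$, finds a $(1+\omega_0)$-approximation on all $\alpha$-stable instances in time $2^{c/\alpha}(nd)^{O(1)}$.*

*(ii) For any function $\alpha(n)=o(1/\log n)$, no randomized polynomial-time algorithm does so on all $\alpha(n)$-stable instances.*

PROOF. The reductions from 3-SAT to bounded-degree vertex cover [Papadimitriou and Yannakakis 1991] have linear size and preserve a constant gap. Subdividing every edge twice removes all triangles and raises the cover number by exactly the number of original edges. So there are constants $c_1,\epsilon_1\in(0,1)$ such that time $2^{c_1N}$ does not suffice for the following task. Given a triangle-free graph with $N$ edges and an integer $k<N$, distinguish cover number at most $k$ from cover number greater than $k+\epsilon_1N$.

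We use the embedding of Awasthi et al. [2015], which maps the edge $uv$ to the point $e_u+e_v$. For a nonempty set $F$ of edges, let $p_F$ be the number of pairs of disjoint edges in $F$, and let $x_F=2p_F/|F|$. The degrees in $F$ satisfy $\sum_v\deg_F(v)^2=|F|^2+|F|-2p_F$. Hence $\Delta_1^2(F)=|F|-1+x_F$, and a partition into $k$ parts costs $N-k+\sum_Fx_F$. A cover of size $k$ gives a partition into stars, of cost $N-k$.

Conversely, each part $F$ has a cover of size at most $1+3x_F$. If $x_F=0$, then $F$ is a star. Otherwise, fix two disjoint edges of $F$. At most two other edges meet both of them, so $p_F\ge\max\{1,|F|-3\}\ge|F|/4$ and $x_F\ge\frac12$. Some edge of $F$ is disjoint from at most $x_F$ others, so $F$ has a cover of size at most $2+x_F\le1+3x_F$.

Thus a $(1+\omega)$-approximation with $\omega=\epsilon_1/3$ solves the task. Put $\omega_0=\omega/2$ and $\alpha=\omega/(4N)$. Suppose that an algorithm as in (i) exists. Run it, with a time limit, for every $k'\in\{2,\dots,k\}$, and solve $k'=1$ exactly. As in Corollary 4.8, the best result is a $(1+\omega)$-approximation. The total time is $2^{4cN/\omega}N^{O(1)}$, a contradiction for small $c$.

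For (ii), first replace every point by $\lceil2^{\zeta N}\rceil$ copies, where $\zeta>0$ is a constant. This preserves all cost ratios, and $\alpha(n)\le\omega/(4N)$ for large $N$. A polynomial-time algorithm then solves the task in time $2^{O(\zeta N)}$, a contradiction for small $\zeta$. □

With $k$ as the parameter, $k$-means has schemes with running time $f(k,\omega)\,nd$ [Kumar et al. 2004]. The analogous statement fails for the parameter $1/\alpha$, unless the W[1]-complete problem Clique is tractable.

**THEOREM 5.2.** *Suppose that a randomized algorithm finds a $(1+\omega)$-approximation on all $\alpha$-stable instances in time $f(\alpha,\omega)(nd)^{O(1)}$, for a computable function $f$. Then Clique has a randomized fixed-parameter algorithm.*

PROOF. Let $G=(V,E)$ be a graph and let $t\ge4$ be the clique size. Put $b=\binom t2$, $h=t+b$, and $\delta=h^{-4}$. We may assume that $|V|+|E|>h$.

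The instance consists of the origin, the point $e_v$ for each vertex $v$, and the point $\delta(e_u+e_v)+y_{uv}$ for each edge $uv$. Here $y_{uv}$ has squared length $1-2\delta^2$ and is supported on coordinates private to that edge. (By Lagrange's theorem, four rational coordinates suffice.) All points other than the origin are unit vectors. Two distinct points have inner product $\delta$ for an incident vertex and edge, $\delta^2$ for adjacent edges, and $0$ otherwise. Set $k=n-h$.

For a part $F$, let $\Gamma_F$ be the sum of inner products over ordered pairs of distinct points of $F$. Then $0\le\Gamma_F/|F|\le(|F|-1)\delta$. Consider a partition into $n-h'$ parts in which the origin shares its part with $p$ other points. Its cost is
$$h'-\frac p{p+1}-\sum_F\frac{\Gamma_F}{|F|}, \tag{5}$$
and the last sum lies between $0$ and $h'\delta$.

Take $h'=h$. Since $\frac h{h+1}-\frac{h-1}h>h\delta$, an optimal partition has $p=h$. It therefore consists of singletons and one part $F$, which contains the origin and $h$ vertices and edges. Its cost is $h-(h+\Gamma_F)/(h+1)$. If $I$ is the number of vertex–edge incidences within $F$, then $2\delta I\le\Gamma_F\le2\delta I+\delta$.

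We claim that $I\ge2b$ is attainable exactly when $G$ has a $t$-clique. Suppose that $F$ has $j$ vertices and $h-j$ edges.

- If $j>t$, then $I\le2(h-j)<2b$.
- If $j<t$, then $I\le h-j+\binom j2<2b$, because $t\ge4$.
- If $j=t$, then $I\le2b$, with equality exactly when the chosen vertices and edges form a clique.

So the optimal costs with and without a clique lie on opposite sides of a known interval of length $\delta/(h+1)$. Both are at most $h$. Hence a $(1+h^{-7})$-approximation decides whether the clique exists.

Finally, (5) with $h'=h+1$ gives $\Delta_{k-1}^2\ge h-(h+1)\delta$, whereas $\Delta_k^2\le h-\frac h{h+1}$. The difference is at least $\frac12$, so the instance is $\frac1{2h}$-stable. Both $\alpha$ and $\omega$ depend only on $t$. □

## 6. CONCLUSIONS AND DISCUSSION

The separation condition of Ostrovsky et al. makes Euclidean $k$-means approximable to any fixed accuracy in polynomial time even when the separation is as small as $\log\log n/\log n$. One Lloyd step from a constant-factor solution places all but $O(1/(\alpha\omega))$ centers well enough, and the remaining centers can be corrected together. The constants in our analysis are far too large for practice, and our results do not explain the behavior of Lloyd's iteration when it is run alone.

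The main gap is the logarithm in the exponent of (1). Removing it would give a polynomial-time scheme at $\alpha=1/\log n$. By the argument of Corollary 4.8, it would also give a scheme for arbitrary instances with running time $2^{O(k)}\mathrm{poly}(n,d)$ for each fixed $\omega$. We do not know whether such a scheme exists.

It would also be interesting to extend Theorem 4.7 to Euclidean $k$-median. There, a set of points no longer acts on a center only through its size and centroid, so a different summary is needed in Step E3.
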